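\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\ext}{\mathcal E}
\newcommand{\inte}{\mathcal I}
\newcommand{\Obg}{\mathrm{Obg}}
\newcommand{\Atg}{\mathrm{Atg}}
\newcommand{\DM}{\mathrm{DM}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}


\begin{document}

\begin{frontmatter}

\title{Removing a concept from a concept lattice:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arag\'on, Medina and Ram\'irez-Poussa gave an algorithm that edits the objects of a formal context so that one join-irreducible concept, and no other, disappears from its concept lattice. We prove its correctness for all concept lattices without infinite chains, and so for all finite contexts, by a single substitution in a supremum. Their theorem was stated under the ascending chain condition alone, and an example shows that it is false in that generality. Under that condition, the same short proof determines exactly when the algorithm preserves the remaining intents. It also shows that the theorem always holds once the upper covers of the removed concept are replaced by a coinitial set of concepts above it.
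\end{abstract}

\end{frontmatter}

\section{Introduction}

Selecting variables from a dataset changes the information that can be extracted from it, and one would like to keep track of the change. In Formal Concept Analysis (FCA)~\cite{GanterW}, the dataset is a context and the information is its concept lattice. The question is then which edit of the context produces a prescribed change in the lattice.

Arag\'on, Medina and Ram\'irez-Poussa~\cite{AMR} met this question when they combined attribute reduction with local congruences, which led them to remove concepts one at a time. Their main result~\cite[Theorem~21]{AMR} concerns a join-irreducible concept $P$ of a concept lattice $L$ with the ascending chain condition (ACC). Their Algorithm~1 deletes the objects generating $P$ and adds a new object for certain upper covers of $P$. The theorem asserts that the new concept lattice is isomorphic to $L\setminus\{P\}$. Its proof compares the two families of intents, treating both inclusions for each of the four branches of the algorithm.

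Related removals were studied earlier. A doubly irreducible concept of a clarified context is removed by deleting one incidence~\cite[Proposition~53]{GanterW}, and Felde and Koyda~\cite{FK} extended this to intervals of finite lattices. For finite closure systems, the effect on the irreducible elements of deleting one closed set was studied by Caspard and Monjardet~\cite{CM} and by Bordalo, Caspard and Monjardet~\cite{BCM}. Adaricheva and Ninesling~\cite[Section~6]{AN} treated its effect on implicational bases. We claim no novelty for the fact that, in a finite lattice, only the neighbours of the deleted element need attention. We also use the known observation that a context whose rows are the intents of some concepts represents the suprema of those concepts; see Kauer and Krupka~\cite{KK}.

In this paper the case analysis of~\cite{AMR} is replaced by one step: \emph{if $P<D\leq C$, then $D$ can take the place of $P$ in any expression of $C$ as a supremum.} The resulting proof needs no induction, no description of the irreducible elements of $L\setminus\{P\}$, and nothing from FCA beyond the elementary description of intents.

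The statement in~\cite{AMR} needs a correction, because the ACC does not guarantee that $P$ has upper covers, and without them the theorem can fail (Example~\ref{ex:counter}). We prove it in every case in which the algorithm preserves the remaining intents, as the proof in~\cite{AMR} sets out to show, and we characterize those cases. They include all lattices without infinite chains. Under the ACC alone, we prove it for a construction that may use other concepts above $P$ besides its covers.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:removal} contains the proof, the counterexample and the consequences for the other kinds of concepts. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We keep the notation of~\cite{AMR}, but none of its results is used.

\subsection{Formal concept analysis}

A \emph{context} $(A,B,R)$ consists of a set $A$ of attributes, a set $B$ of objects and a relation $R\subseteq A\times B$. The sets may be infinite. The \emph{row} of an object $b$ is $b^\uparrow=\{a\in A\mid (a,b)\in R\}$. For $X\subseteq B$ and $Y\subseteq A$, put
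\[
X^\uparrow=\bigcap_{b\in X}b^\uparrow,\qquad Y^\downarrow=\{b\in B\mid Y\subseteq b^\uparrow\},
\]
where the empty intersection is $A$. A \emph{concept} is a pair $C=(X,Y)$ with $X^\uparrow=Y$ and $Y^\downarrow=X$. Its \emph{extent} is $\ext(C)=X$ and its \emph{intent} is $\inte(C)=Y$. Ordered by inclusion of extents, or equivalently by reverse inclusion of intents, the concepts form a complete lattice $\mathcal C(A,B,R)$.

The \emph{object-concept} of $b$ is the concept with intent $b^\uparrow$, and $\Obg(C)$ is the set of objects whose object-concept is $C$. Attribute-concepts and $\Atg(C)$ are defined dually. We need two facts, both immediate from the definitions~\cite[Chapter~1]{GanterW}.
\begin{enumerate}
\item[(F1)] The intents of a context are exactly the intersections of its rows.
\item[(F2)] The intent of a supremum of concepts is the intersection of their intents.
\end{enumerate}
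In particular, every concept is a supremum of object-concepts.

\subsection{Lattice theory}

An element $p$ of a complete lattice is \emph{join-irreducible} if $p\neq\bot$ and $p=x\vee y$ implies $p\in\{x,y\}$. It is \emph{completely join-irreducible} if $p=\bigvee S$ implies $p\in S$ for every subset $S$. The notions for meets are dual. An ordered set satisfies the ACC if it has no infinite strictly ascending sequence, and the descending chain condition (DCC) is the dual property. The following two lemmas are standard~\cite{DP}, and we include their proofs.

\begin{lemma}\label{lem:acc}
In a complete lattice with the ACC, an element is join-irreducible if and only if it is completely join-irreducible.
\end{lemma}

\begin{proof}
Let $p$ be join-irreducible and let $q$ be maximal among the elements strictly below $p$. If $s<p$, then $q\leq q\vee s<p$, so $s\leq q$. Hence every supremum of elements strictly below $p$ is at most $q$. The converse is clear.\qed
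\end{proof}

For a subset $U$ of an ordered set $S$, let $U^u$ and $U^l$ be its sets of upper and lower bounds in $S$. The \emph{Dedekind--MacNeille completion} $\DM(S)$ is the family $\{U^{ul}\mid U\subseteq S\}$, ordered by inclusion.

\begin{lemma}\label{lem:dm}
Let $S$ be a subset of a complete lattice $M$. If every element of $M$ is both a supremum and an infimum of elements of $S$, then $\DM(S)\cong M$.
\end{lemma}

\begin{proof}
Put $S_x=\{s\in S\mid s\leq x\}$ for $x\in M$, so that $x=\bigvee S_x$. For $U\subseteq S$, the set $U^u=\{s\in S\mid \bigvee U\leq s\}$ has infimum $\bigvee U$, so $U^{ul}=S_{\bigvee U}$. Thus $x\mapsto S_x$ is an order isomorphism from $M$ onto $\DM(S)$.\qed
\end{proof}

\section{Removing one concept}\label{sec:removal}

Throughout this section, $(A,B,R)$ is a context, $L=\mathcal C(A,B,R)$, and $P\in L$ is the concept to be removed. The set $L\setminus\{P\}$ carries the order of $L$.

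\subsection{Join-irreducible concepts}

Let $\mathcal T(P)=\{C\in L\mid P<C\}$. Its minimal elements are the \emph{upper covers} of $P$. A \emph{join-decomposition} of a concept $D$ is a set of completely join-irreducible concepts with supremum $D$. Under the ACC, these are just the sets of join-irreducible concepts with supremum $D$. Other readings of the term are discussed in Remark~\ref{rem:test}.

\begin{definition}\label{def:construction}
Given $\mathcal N\subseteq\mathcal T(P)$, put
\[
\mathcal N'=\{D\in\mathcal N\mid \Obg(D)=\varnothing\text{ and all join-decompositions of $D$ contain }P\}.
\]
The context $(A,B^*,R^*)$ is obtained from $(A,B,R)$ by deleting the objects in $\Obg(P)$ and adding, for each $D\in\mathcal N'$, a new object with row $\inte(D)$.
\end{definition}

Algorithm~1 of~\cite{AMR} is the case in which $\mathcal N$ is the set of upper covers of $P$. Indeed, let $P^t=\bigwedge\mathcal T(P)$. If $P^t\neq P$, the algorithm applies the test defining $\mathcal N'$ to $P^t$, which is then the only upper cover. If $P^t=P$, it applies the test to each minimal element of $\mathcal T(P)$.\footnote{We follow the description in the text of~\cite[Section~4.1]{AMR}. In its last branch, the pseudocode gives the new objects the row $\inte(P^t)$ instead of the intents of the covers. This is a misprint, since $P^t=P$ there and the deleted row would be restored. The dual misprint occurs in Algorithm~2.}

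The main result requires no chain condition.

\begin{theorem}\label{th:main}
Let $P$ be completely join-irreducible and let $\mathcal N\subseteq\mathcal T(P)$. The intents of $(A,B^*,R^*)$ are exactly the intents of the concepts in $L\setminus\{P\}$ if and only if
\begin{enumerate}
\item[$(*)$] every $C>P$ is a supremum of object-concepts other than $P$, or satisfies $D\leq C$ for some $D\in\mathcal N$.
\end{enumerate}
In that case, $L\setminus\{P\}\cong\mathcal C(A,B^*,R^*)$.
\end{theorem}

\begin{proof}
Let $G\subseteq L$ consist of the object-concepts other than $P$ and the members of $\mathcal N'$. Let $K$ be the set of suprema in $L$ of subsets of $G$; it is closed under suprema. The rows of the new context are the intents of the members of $G$. By (F1) and (F2), its intents are therefore those of the members of $K$, and matching equal intents gives $K\cong\mathcal C(A,B^*,R^*)$. We must show that $K=L\setminus\{P\}$ if and only if $(*)$ holds.

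Since $P\notin G$ and $P$ is completely join-irreducible, $P\notin K$. Moreover, $\mathcal N\subseteq K$. Indeed, a member of $\mathcal N$ either lies in $G$ or has a join-decomposition without $P$. Such a decomposition is a subset of $G$, because completely join-irreducible concepts are object-concepts.

Assume $(*)$, let $C\neq P$, and write $C=\bigvee S$ with $S$ a set of object-concepts. If $S$ can be chosen without $P$, then $C\in K$. Otherwise $P<C$, and $(*)$ gives $D\in\mathcal N$ with $P<D\leq C$. Substituting $D$ for $P$, we get
\[
C=D\vee\bigvee(S\setminus\{P\})\in K.
\]

Conversely, if $C\in K$, then $C$ is the supremum of a subset of $G$. That subset consists of object-concepts other than $P$ or contains a member of $\mathcal N$. So $K=L\setminus\{P\}$ implies $(*)$.\qed
\end{proof}

Call $\mathcal N\subseteq\mathcal T(P)$ \emph{coinitial} if every $C>P$ satisfies $D\leq C$ for some $D\in\mathcal N$. Such a set satisfies $(*)$, and $\mathcal T(P)$ itself is always one. This gives the corrected form of~\cite[Theorem~21]{AMR}.

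\begin{corollary}\label{cor:join}
Let $L$ satisfy the ACC and let $P$ be join-irreducible. Then
\[
L\setminus\{P\}\cong\mathcal C(A,B^*,R^*)
\]
for every coinitial set $\mathcal N$. The same isomorphism holds for the output of Algorithm~1 of~\cite{AMR} whenever the set of upper covers of $P$ satisfies $(*)$. This is so if $P^t\neq P$ or if $\mathcal T(P)$ satisfies the DCC, and in particular if $L$ has no infinite chains.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:acc} and Theorem~\ref{th:main}. If $P^t\neq P$, then $P^t$ is the least element of $\mathcal T(P)$. If $\mathcal T(P)$ satisfies the DCC, then each of its elements lies above a minimal one. In both cases the upper covers form a coinitial set.\qed
\end{proof}

\begin{remark}\label{rem:test}
Join-decompositions are not formally defined in~\cite{AMR}, but the choice of definition is harmless. The proof only uses that every $D\in\mathcal N\setminus\mathcal N'$ is a supremum of object-concepts other than $P$. This remains true if decompositions are required to be finite or irredundant. When $D$ covers $P$, it also remains true if they may contain arbitrary concepts $E<D$. Indeed, if $E\neq P$ then $P\not\leq E$, so $E$ is a supremum of object-concepts other than $P$. One may even avoid decompositions altogether and put $D$ in $\mathcal N'$ exactly when $(\ext(D)\setminus\Obg(P))^\uparrow\neq\inte(D)$.
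\end{remark}

The next example shows that the ACC alone does not suffice for the original algorithm.

\begin{example}\label{ex:counter}
Let $A=\{0,1,2,\dots\}$ and $B=\{c,b_0,b_1,b_2,\dots\}$, with rows
\[
c^\uparrow=A\setminus\{0\},\qquad b_n^\uparrow=\{0,1,\dots,n\}.
\]
By (F1), the intents are $A$, $A\setminus\{0\}$, and the sets $\{0,\dots,n\}$ and $\{1,\dots,n\}$ for $n\geq0$, where $\{1,\dots,0\}=\varnothing$. Only two of them are infinite. Hence there is no infinite strictly descending sequence of intents, and $L$ satisfies the ACC.

The object-concept $P$ of $c$ is an atom, so it is join-irreducible. The concepts strictly above it have the intents $\{1,\dots,n\}$, and they form a chain with no minimal element. Thus $P$ has no upper cover, and Algorithm~1 deletes $c$ and adds nothing. The resulting intents are $A$ and the sets $\{0,\dots,n\}$, so the new concept lattice is a chain. But $L\setminus\{P\}$ is not a chain, since the intents $\{0\}$ and $\{1\}$ are incomparable.\qed
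\end{example}

The corresponding gap in the proof in~\cite{AMR} is in the second inclusion, where the old and new derivation operators are taken to agree on extents that may contain deleted objects.

\subsection{The remaining concepts}

Exchanging objects and attributes reverses the order of $L$. The dual of Definition~\ref{def:construction} starts from a set $\mathcal N$ of concepts strictly below $P$. It deletes $\Atg(P)$ and adds an attribute with extent $\ext(D)$ for each $D\in\mathcal N$ such that $\Atg(D)=\varnothing$ and all meet-decompositions of $D$ contain $P$. Call the result $(A^*,B,R^*)$. When $\mathcal N$ is the set of lower covers of $P$, this is Algorithm~2 of~\cite{AMR}. The dual of Theorem~\ref{th:main} gives the following form of~\cite[Theorem~23]{AMR}.

\begin{corollary}\label{cor:meet}
If $P$ is completely meet-irreducible and $\mathcal N$ satisfies the dual of $(*)$, then $L\setminus\{P\}\cong\mathcal C(A^*,B,R^*)$. In particular, if $L$ has no infinite chains, this holds for every meet-irreducible $P$ and the output of Algorithm~2.
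\end{corollary}

We can now treat an arbitrary concept of an arbitrary context.

\begin{theorem}\label{th:all}
Let $(A^*,B^*,R^*)$ be chosen in one of the following ways, at least one of which is always available.
\begin{enumerate}
\item[(i)] If $P$ is completely join-irreducible, apply Definition~\ref{def:construction} to a set $\mathcal N$ satisfying $(*)$, and put $A^*=A$.
\item[(ii)] If $P$ is completely meet-irreducible, apply the dual construction to a set satisfying the dual of $(*)$, and put $B^*=B$.
\item[(iii)] If $P$ is neither, keep the original context.
\end{enumerate}
Then $\DM(L\setminus\{P\})\cong\mathcal C(A^*,B^*,R^*)$.
\end{theorem}

\begin{proof}
In cases (i) and (ii), $L\setminus\{P\}$ is isomorphic to the complete lattice $\mathcal C(A^*,B^*,R^*)$, and Lemma~\ref{lem:dm} applies with $S=M=L\setminus\{P\}$. In case (iii), $P$ is both a supremum and an infimum of other concepts, so the lemma applies with $S=L\setminus\{P\}$ and $M=L$.\qed
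\end{proof}

If $L$ has no infinite chains, the word ``completely'' can be omitted and $\mathcal N$ can be taken to be the set of upper or lower covers. Theorem~\ref{th:all} then becomes the summarizing result~\cite[Theorem~27]{AMR}.

Theorems~23 and~27 of~\cite{AMR} also need more than the ACC. In Example~\ref{ex:counter}, the concept $P$ is meet-irreducible and $\Atg(P)=\varnothing$. Algorithm~2 therefore deletes nothing and can only add a column that is already an extent, so the new concept lattice is isomorphic to $L$. This lattice has an atom, whereas the complete lattice $L\setminus\{P\}$ has none.

\section{Conclusions and future work}\label{sec:concl}

The correctness of the removal algorithm of~\cite{AMR} comes down to replacing $P$, in a supremum, by a larger concept that survives the edit. For a completely join-irreducible $P$, condition $(*)$ says exactly when the remaining intents are preserved. The upper covers satisfy it in every lattice without infinite chains. Under the ACC alone they need not, but any coinitial set does. A natural next question is which edits are smallest when a local congruence merges several concepts at once.

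\end{document}
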